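# Inner envelopes: a short proof of asymptotic normality in multivariate linear regression

Claude

*Autonomous unpublished manuscript*

## Summary

This article gives a short, self-contained proof of the theorem of Su & Cook (2012) that the normal-theory maximum likelihood estimators in the inner envelope model are $\sqrt n$ consistent and asymptotically normal. The setting is theirs: the dimensions are fixed, the coefficient matrix has full column rank, the inner envelope dimension is correctly specified, the errors are independent and identically distributed with finite fourth moments, and the design has a nonsingular limiting covariance matrix and vanishing maximum leverage. The proof writes the inner envelope as the null space of a matrix that depends smoothly on the parameters. One likelihood equation then replaces the general theory of overparameterized models. The argument also gives Fisher consistency with no uniqueness hypothesis and, for normal errors, the asymptotic covariance matrix and the efficiency inequality.

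*Some key words*: Asymptotic normality; Envelope model; Krylov matrix; Overparameterization; Reducing subspace.

## 1. Introduction

We consider the multivariate linear regression

$$Y_i=\alpha+\beta X_i+\varepsilon_i\qquad(i=1,\ldots,n),\tag{1}$$

with $Y_i\in\mathbb R^r$, $X_i\in\mathbb R^p$ and fixed dimensions $p<r$. The following assumptions hold throughout. The matrix $\beta$ has rank $p$. The errors are independent copies of a vector $\varepsilon$ with mean zero and covariance matrix $\Sigma>0$. The predictors are nonstochastic, may depend on $n$, and satisfy $\sum_iX_i=0$ and $S_X=n^{-1}\sum_iX_iX_i^{\mathrm T}\to\Sigma_X>0$.

Building on the envelopes of Cook et al. (2010), Su & Cook (2012) proposed to estimate $\beta$ by exploiting the largest reducing subspace of $\Sigma$ inside $\mathrm{span}(\beta)$. Their main result, Theorem 2, is that the resulting estimators are $\sqrt n$ consistent and asymptotically normal when the errors have finite fourth moments and the maximum leverage tends to zero. Their Theorem 1 gives Fisher consistency, and their Theorem 3 gives the limiting covariance matrix for normal errors.

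These results were obtained by separate arguments. Fisher consistency was checked one parameter at a time, using a profile likelihood from Cook & Forzani (2008), a determinant inequality from Cook (2007) and a uniqueness hypothesis. Asymptotic normality was obtained by calculating moments of quadratic forms and then invoking Proposition 4.1 of Shapiro (1986) on overparameterized models. The proof for normal errors, also based on Shapiro's proposition, was omitted.

We know of no later proof for these estimators. Ma et al. (2022) studied different, semiparametric estimators of the inner envelope. Shapiro's proposition remains in use for other envelope models, and checking its hypotheses takes work of its own. For a groupwise model, Osumi et al. (2026) observed that the normal discrepancy violates one of them unless the parameters are restricted.

Here we (a) show by linear algebra that, in the correctly specified model, the inner envelope estimator is to first order a fixed linear function of the least squares estimator; and (b) prove all three theorems, under their original numbers. We use no result of Su & Cook (2012), no profile likelihood, no rank or implicit function theorem, and no general theorem on constrained estimators. The only limit theorems needed are the law of large numbers and the central limit theorem.

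We write $P_A$ for the orthogonal projection onto the column space of $A$, $Q_A=I-P_A$, $A^\dagger$ for the Moore–Penrose inverse and $\|A\|$ for the Frobenius norm. The maps $A\mapsto A^\dagger$ and $A\mapsto Q_A$ are smooth near any matrix of full row or column rank. The matrices $E_r$ and $K_{rd}$ are defined by $\mathrm{vec}(M)=E_r\mathrm{vech}(M)$ for symmetric $M\in\mathbb R^{r\times r}$ and $\mathrm{vec}(Z^{\mathrm T})=K_{rd}\mathrm{vec}(Z)$ for $Z\in\mathbb R^{r\times d}$, and $C_r=E_r^\dagger$. The true parameter is $\xi=(\beta,\Sigma)$. A generic point of the set $\Theta$ of pairs with $\Sigma'>0$ is written $\xi'=(\beta',\Sigma')$ and identified with the vector that stacks $\mathrm{vec}(\beta')$ on $\mathrm{vech}(\Sigma')$. A prime never denotes a transpose.

## 2. Inner envelopes

Because $\Sigma$ is symmetric, a subspace reduces $\Sigma$ exactly when $\Sigma$ maps it into itself. The inner envelope is the largest such subspace contained in $\mathrm{span}(\beta)$. Let $P$ be the orthogonal projection onto it and $d$ its dimension. Throughout, the model is fitted with this true value of $d$.

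Choose an orthogonal matrix $(\Gamma_1,\Gamma_0)$ with $\Gamma_1\Gamma_1^{\mathrm T}=P$. Then

$$\beta=\Gamma_1\eta_1^{\mathrm T}+\Gamma_0B\eta_2^{\mathrm T},\qquad \Sigma=\Gamma_1\Omega_1\Gamma_1^{\mathrm T}+\Gamma_0\Omega_0\Gamma_0^{\mathrm T},\tag{2}$$

where $B\in\mathbb R^{(r-d)\times(p-d)}$ has orthonormal columns and $\Omega_1,\Omega_0>0$. The $p\times p$ matrix $(\eta_1,\eta_2)$ is nonsingular because $\beta$ has rank $p$. The cases $d=0$ and $d=p$ are included by omitting empty blocks.

The model is the set $\mathcal M$ of all pairs of the form (2). Equivalently, $\xi'\in\Theta$ belongs to $\mathcal M$ if some orthogonal projection $P'$ of rank $d$ satisfies

$$P'\Sigma'=\Sigma'P',\qquad \mathrm{rank}\{(I-P')\beta'\}\leqslant p-d.\tag{3}$$

Since these projections form a compact set, $\mathcal M$ is closed in $\Theta$. When $\beta'$ has rank $p$, the rank in (3) equals $p-\dim\{\mathrm{span}(\beta')\cap\mathrm{span}(P')\}$, so the second condition says that $\mathrm{span}(P')\subseteq\mathrm{span}(\beta')$.

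## 3. Asymptotic theory

### 3·1. *Motivation*

A constrained estimator can be expected to behave like a projection of the unconstrained one. This idea is classical: it appears in Chernoff (1954) and Shapiro (1986), and Birch (1964) gave a deterministic version for multinomial models. For inner envelopes the obstacle is that the coordinates in (2) are not identified. It is not evident that a point of $\mathcal M$ near $\xi$ has any coordinates near those of $\xi$.

We remove the obstacle with the matrix

$$\mathcal K(\xi')=\begin{pmatrix}Q_{\beta'}\\ Q_{\beta'}\Sigma'\\ \vdots\\ Q_{\beta'}(\Sigma')^{r-1}\end{pmatrix},\tag{4}$$

whose null space is the inner envelope of $\xi'$. This is the observability matrix of linear systems theory (Kalman, 1963), and the dual description of ordinary envelopes by Krylov sequences is known (Cook et al., 2007, 2013). We combine it with a standard perturbation argument for projections; see Stewart (1977).

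### 3·2. *Definitions*

As in the computational work of Cook et al. (2016), it helps to use bases that need not be orthonormal.

DEFINITION 1. *Let $\phi=(\eta_1^{\mathrm T},\eta_2^{\mathrm T},B,\Gamma_1,\Omega_1,\Omega_0)$. Let $\psi=(A_1,A_2,U,G_1,W_1,W_0)$ range over a small open neighbourhood of $\phi$, with $W_1$ and $W_0$ symmetric and no other constraint. Put $G_0=Q_{G_1}\Gamma_0$ and*

$$g(\psi)=(G_1A_1+G_0UA_2,\ \ G_1W_1G_1^{\mathrm T}+G_0W_0G_0^{\mathrm T}).$$

*The Jacobian matrix of $g$ is denoted by $\dot g$, and $H=\dot g(\phi)$.*

The map $g$ is smooth and $g(\phi)=\xi$. Its values lie in $\mathcal M$, since $G_1^{\mathrm T}G_0=0$ and so (3) holds with $P'=P_{G_1}$. The Appendix checks that $H$ is the matrix displayed in Theorem 3 of Su & Cook (2012).

In the next two propositions, $\xi'\in\mathcal M$, the distance $\delta=\|\xi'-\xi\|$ is sufficiently small, and the implied constants do not depend on $\xi'$.

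PROPOSITION 1. *Any projection $P'$ as in (3) satisfies $\|P'-P\|=O(\delta)$.*

PROPOSITION 2. *There is a $\psi$ with $g(\psi)=\xi'$ and $\|\psi-\phi\|=O(\delta)$.*

No separation of the eigenvalues of $\Sigma$ is required, but the correct choice of $d$ matters. For example, let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, $\beta=(e_1,e_2)$ and $\Sigma=\mathrm{diag}(1,2,3)$, so that the true dimension is two. For $t\neq0$, the coefficient matrices $(e_1,e_2+te_3)$ and $(e_1+te_3,e_2)$ have inner envelopes $\mathrm{span}(e_1)$ and $\mathrm{span}(e_2)$. If we fitted dimension one, Proposition 1 would therefore fail for every choice of $P$.

### 3·3. *Maximum likelihood estimators*

Let $\tilde\xi=(\tilde\beta,\tilde\Sigma)$ consist of the least squares estimator and the residual covariance matrix with divisor $n$. Suppose that $\tilde\Sigma>0$ and $S_X>0$. After maximization over $\alpha$, the normal loglikelihood at $\xi'$ is a constant minus $nF(\xi')$, where

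$$F(\xi')=\frac12\sum_{j=1}^r(\lambda_j-1-\log\lambda_j)+\frac12\bigl\|(\Sigma')^{-1/2}(\beta'-\tilde\beta)S_X^{1/2}\bigr\|^2\tag{5}$$

and the $\lambda_j$ are the eigenvalues of $\tilde\Sigma^{1/2}(\Sigma')^{-1}\tilde\Sigma^{1/2}$. The inner envelope estimator $\hat\xi=(\hat\beta,\hat\Sigma)$ is any minimizer of $F$ over $\mathcal M$. In probability statements the choice is taken to be measurable, and it is arbitrary when $\tilde\Sigma$ or $S_X$ is singular.

Define

$$J=\begin{pmatrix}\Sigma_X\otimes\Sigma^{-1}&0\\0&\tfrac12E_r^{\mathrm T}(\Sigma^{-1}\otimes\Sigma^{-1})E_r\end{pmatrix},\qquad V_0=H(H^{\mathrm T}JH)^\dagger H^{\mathrm T},\qquad \Pi=V_0J.$$

Since $J>0$, the matrix $\Pi$ is the projection onto $\mathrm{span}(H)$ in the $J$ inner product. In particular, $\Pi H=H$. The next proposition involves no probability.

PROPOSITION 3. *The minimum of $F$ over $\mathcal M$ is attained. As $(\tilde\xi,S_X)\to(\xi,\Sigma_X)$, uniformly over the choice of minimizer,*

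$$\hat\xi-\xi=\Pi(\tilde\xi-\xi)+o(\|\tilde\xi-\xi\|).$$

One might instead maximize the likelihood only over pairs with $\mathrm{rank}(\beta')=p$ and inner envelope dimension exactly $d$. Every point of $\mathcal M$ near $\xi$ is of this kind, because small perturbations cannot lower the ranks of $\beta$ and $\mathcal K(\xi)$. By Proposition 3, the two definitions agree once $(\tilde\xi,S_X)$ is close to $(\xi,\Sigma_X)$, so the theorems below cover both.

### 3·4. *Consistency and asymptotic normality without normal errors*

The estimator depends on the data only through $(\tilde\xi,S_X)$. Fisher consistency means that it returns $\xi$ when these are replaced by their population values $(\xi,\Sigma_X)$.

THEOREM 1. *Under model (1) with $d$ correctly specified, $\hat\beta$ and $\hat\Sigma$ are Fisher consistent.*

For the main theorem, let $p_{ii}=n^{-1}X_i^{\mathrm T}S_X^{-1}X_i$ be the $i$th leverage.

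THEOREM 2. *Under model (1) with $d$ correctly specified, suppose that $E\|\varepsilon\|^4<\infty$ and $\max_{i\leqslant n}p_{ii}\to0$. Then*

$$\sqrt n(\hat\xi-\xi)\to N(0,\Pi\Delta\Pi^{\mathrm T}),\qquad \Delta=\begin{pmatrix}\Sigma_X^{-1}\otimes\Sigma&0\\0&\mathrm{var}\{\mathrm{vech}(\varepsilon\varepsilon^{\mathrm T})\}\end{pmatrix},$$

*in distribution. In particular, $\hat\beta$ and $\hat\Sigma$ are $\sqrt n$ consistent.*

By Proposition 1, the projection onto the estimated inner envelope is then $\sqrt n$ consistent too.

### 3·5. *Asymptotic distribution with normal errors*

For normal errors the leverage condition is not needed.

THEOREM 3. *Under model (1) with $d$ correctly specified and $\varepsilon$ normal, $\sqrt n(\hat\xi-\xi)\to N(0,V_0)$ in distribution. Moreover $V_0\leqslant J^{-1}$, where $J^{-1}$ is the asymptotic covariance matrix of $\sqrt n(\tilde\xi-\xi)$.*

All proofs are given in the Appendix.

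## Appendix

### *The likelihood and the gradient matrix*

The normal likelihood is maximized over $\alpha$ at $\bar Y$. The least squares residuals are orthogonal to the predictors, so the remaining loglikelihood is a constant minus

$$\frac n2\log|\Sigma'|+\frac n2\mathrm{tr}\bigl[(\Sigma')^{-1}\{\tilde\Sigma+(\beta'-\tilde\beta)S_X(\beta'-\tilde\beta)^{\mathrm T}\}\bigr].$$

Subtracting the value at $\tilde\xi$ and dividing by $n$ gives (5). This form also shows that $F$ is jointly smooth in $(\xi',\tilde\xi,S_X)$. When $(\tilde\xi,S_X)=(\xi,\Sigma_X)$, the expansion $\lambda-1-\log\lambda=(\lambda-1)^2/2+O(|\lambda-1|^3)$ gives

$$F(\beta+b,\Sigma+M)=\tfrac12\mathrm{tr}(\Sigma^{-1}b\Sigma_Xb^{\mathrm T})+\tfrac14\mathrm{tr}\{(\Sigma^{-1}M)^2\}+O(\|b\|^3+\|M\|^3),$$

so the Hessian of $F$ at $\xi$ is then $J$.

The explicit form of $H$ is needed only to match the statement of Su & Cook (2012). Since $\Gamma_1^{\mathrm T}\Gamma_0=0$, the derivative of $G_0=\Gamma_0-G_1(G_1^{\mathrm T}G_1)^{-1}G_1^{\mathrm T}\Gamma_0$ at $G_1=\Gamma_1$ in direction $Z$ is $-\Gamma_1Z^{\mathrm T}\Gamma_0$. The product rule and the identity $\mathrm{vech}(M+M^{\mathrm T})=2C_r\mathrm{vec}(M)$ give

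$$H=\begin{pmatrix}I_p\otimes\Gamma_1&I_p\otimes\Gamma_0B&\eta_2\otimes\Gamma_0&H_{14}&0&0\\0&0&0&H_{24}&C_r(\Gamma_1\otimes\Gamma_1)E_d&C_r(\Gamma_0\otimes\Gamma_0)E_{r-d}\end{pmatrix},$$

where

$$H_{14}=\eta_1\otimes I_r-(\eta_2B^{\mathrm T}\Gamma_0^{\mathrm T}\otimes\Gamma_1)K_{rd},\qquad H_{24}=2C_r(\Gamma_1\Omega_1\otimes I_r-\Gamma_1\otimes\Gamma_0\Omega_0\Gamma_0^{\mathrm T}).$$

This is their matrix.

### *Proofs*

*Proof of Proposition* 1. The null space of (4) lies in $\mathrm{span}(\beta')$, is $\Sigma'$-invariant by the Cayley–Hamilton theorem, and contains every $\Sigma'$-invariant subspace of $\mathrm{span}(\beta')$. It is therefore the inner envelope of $\xi'$. In particular, $\mathcal K(\xi)^\dagger\mathcal K(\xi)=I-P$.

Near $\xi$ the matrix $\beta'$ has rank $p$, so $\mathcal K$ is smooth there and (3) gives $\mathcal K(\xi')P'=0$. Since $P$ and $P'$ both have rank $d$,

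$$\|P'-P\|^2=2d-2\,\mathrm{tr}(PP')=2\|(I-P)P'\|^2=2\bigl\|\mathcal K(\xi)^\dagger\{\mathcal K(\xi)-\mathcal K(\xi')\}P'\bigr\|^2=O(\delta^2).\qquad\square$$

*Proof of Proposition* 2. Take $P'$ as in (3), and put $G_1=P'\Gamma_1$ and $G_0=(I-P')\Gamma_0$. By Proposition 1, $G_j=\Gamma_j+O(\delta)$ for $j=0,1$, so both matrices have full column rank. Hence

$$G_1G_1^\dagger=P',\qquad G_0G_0^\dagger=I-P',\qquad G_j^\dagger=\Gamma_j^{\mathrm T}+O(\delta),$$

and $G_0=Q_{G_1}\Gamma_0$, as Definition 1 requires. Let $R=G_0^\dagger\beta'=B\eta_2^{\mathrm T}+O(\delta)$, and set

$$A_1=G_1^\dagger\beta',\qquad A_2=B^{\mathrm T}R,\qquad U=RA_2^\dagger,\qquad W_j=G_j^\dagger\Sigma'(G_j^\dagger)^{\mathrm T}.$$

Then $A_2=\eta_2^{\mathrm T}+O(\delta)$ has full row rank $p-d$, and $\psi=\phi+O(\delta)$.

By (3), $R=G_0^\dagger(I-P')\beta'$ has rank at most $p-d$. The rows of $A_2$ lie in the row space of $R$ and must therefore span it, so $UA_2=RA_2^\dagger A_2=R$. As $P'$ commutes with $\Sigma'$,

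$$g(\psi)=\bigl(P'\beta'+(I-P')\beta',\ \ P'\Sigma'P'+(I-P')\Sigma'(I-P')\bigr)=\xi'.\qquad\square$$

*Proof of Proposition* 3. The function $\lambda-1-\log\lambda$ is nonnegative, vanishes only at $1$, and tends to infinity at $0$ and $\infty$. A bound on (5) thus confines $\Sigma'$ to a compact set of positive definite matrices, and then bounds $\beta'$. Since $\mathcal M$ is closed in $\Theta$, the minimum is attained.

Take any sequence $(\tilde\xi,S_X)\to(\xi,\Sigma_X)$ and any minimizers $\hat\xi$. Write $u=\hat\xi-\xi$ and $v=\tilde\xi-\xi$. Because $\xi\in\mathcal M$, we have $F(\hat\xi)\leqslant F(\xi)\to0$. The first term of (5) then forces $\hat\Sigma\to\Sigma$, and the second forces $\hat\beta\to\beta$. Thus $u\to0$.

By Proposition 2, $\hat\xi=g(\hat\psi)$ with $\hat\psi-\phi=O(\|u\|)$. Hence $u=H(\hat\psi-\phi)+o(\|u\|)$, and $\Pi H=H$ gives

$$u=\Pi u+o(\|u\|).\tag{A1}$$

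Since $g$ takes its values in $\mathcal M$, the point $\hat\psi$ minimizes $F\circ g$ over an open set. Also $\nabla F(\tilde\xi)=0$, and the Hessian of $F$ tends to $J$ uniformly on the segment from $\tilde\xi$ to $\hat\xi$. Therefore

$$0=\dot g(\hat\psi)^{\mathrm T}\nabla F(\hat\xi)=\{H^{\mathrm T}J+o(1)\}(u-v).$$

Multiplying by $H(H^{\mathrm T}JH)^\dagger$ yields $\Pi u=\Pi v+o(\|u\|+\|v\|)$. With (A1), this gives $u=\Pi v+o(\|u\|+\|v\|)$. It follows first that $u=O(\|v\|)$ and then that $u=\Pi v+o(\|v\|)$. The sequence and the minimizers were arbitrary, so the expansion is uniform. $\square$

*Proof of Theorem* 1. At $(\tilde\xi,S_X)=(\xi,\Sigma_X)$, the function (5) is zero at $\xi\in\mathcal M$ and positive elsewhere. $\square$

*Proof of Theorem* 2. The least squares identities are

$$\tilde\beta-\beta=\frac1n\sum_i\varepsilon_iX_i^{\mathrm T}S_X^{-1},\qquad \tilde\Sigma=\frac1n\sum_i\varepsilon_i\varepsilon_i^{\mathrm T}-\bar\varepsilon\bar\varepsilon^{\mathrm T}-(\tilde\beta-\beta)S_X(\tilde\beta-\beta)^{\mathrm T}.$$

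Both $\bar\varepsilon$ and $\mathrm{vec}(\tilde\beta-\beta)$ have mean zero and covariance matrix $O(n^{-1})$, so the last two terms of $\tilde\Sigma$ are $O_p(n^{-1})$. Hence

$$\sqrt n(\tilde\xi-\xi)=\sum_iL_iZ_i+o_p(1),\tag{A2}$$

where

$$L_i=\frac1{\sqrt n}\begin{pmatrix}(S_X^{-1}X_i)\otimes I_r&0\\0&I\end{pmatrix},\qquad Z_i=\begin{pmatrix}\varepsilon_i\\ \mathrm{vech}(\varepsilon_i\varepsilon_i^{\mathrm T}-\Sigma)\end{pmatrix}.$$

The $Z_i$ are independent and identically distributed, with mean zero and finite second moments. Because $\sum_iX_i=0$, the covariance matrix of $\sum_iL_iZ_i$ is block diagonal, and it converges to $\Delta$.

Next, $\sum_i\|L_i\|^2=r\,\mathrm{tr}(S_X^{-1})+r(r+1)/2$ is bounded. Since $n^{-1}\|S_X^{-1}X_i\|^2\leqslant\|S_X^{-1}\|p_{ii}$, we also have $m_n=\max_i\|L_i\|\to0$. So for every $t>0$,

$$\sum_iE\bigl\{\|L_iZ_i\|^2\,1(\|L_iZ_i\|>t)\bigr\}\leqslant\Bigl(\sum_i\|L_i\|^2\Bigr)E\bigl\{\|Z_1\|^2\,1(\|Z_1\|>t/m_n)\bigr\}\to0.$$

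The Lindeberg–Feller theorem (van der Vaart, 1998, Proposition 2.27) states that a row sum of independent mean-zero vectors converges in distribution to $N(0,\Delta)$ if its covariance matrix converges to $\Delta$ and the sum of truncated second moments on the left tends to zero for every $t>0$. Thus $\sqrt n(\tilde\xi-\xi)\to N(0,\Delta)$. In particular, $\tilde\Sigma>0$ with probability tending to one, and Proposition 3 gives

$$\sqrt n(\hat\xi-\xi)=\Pi\sqrt n(\tilde\xi-\xi)+o_p(1)\to N(0,\Pi\Delta\Pi^{\mathrm T}).\qquad\square$$

*Proof of Theorem* 3. For normal errors, $\sqrt n\,\mathrm{vec}(\tilde\beta-\beta)$ is exactly $N(0,S_X^{-1}\otimes\Sigma)$ and is independent of the residuals, hence of $\tilde\Sigma$. The ordinary central limit theorem applies to the second block of (A2), whose derivation did not use the leverages. So again $\sqrt n(\tilde\xi-\xi)\to N(0,\Delta)$.

For symmetric $M$, the formula for normal fourth moments gives

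$$\mathrm{cov}\{\mathrm{vech}(\varepsilon\varepsilon^{\mathrm T}),\ \tfrac12\varepsilon^{\mathrm T}\Sigma^{-1}M\Sigma^{-1}\varepsilon\}=\mathrm{vech}(M).$$

In terms of the lower diagonal blocks of $\Delta$ and $J$, the left side is $\Delta_{22}J_{22}\mathrm{vech}(M)$. Hence $\Delta=J^{-1}$. By Proposition 3, $\sqrt n(\hat\xi-\xi)$ has a centred normal limit with covariance matrix $\Pi J^{-1}\Pi^{\mathrm T}=\Pi V_0=V_0$. Finally,

$$J^{-1}-V_0=(I-\Pi)J^{-1}(I-\Pi)^{\mathrm T}\geqslant0.\qquad\square$$
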